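# Bandits with Memory and Structured Losses: from the Last Argument to the Diagonal

Claude

*Autonomous unpublished manuscript*

## Abstract

Arora, Dekel and Tewari (2012) state policy regret bounds for bandit losses that are convex, linear or submodular in the current action. We show that the convex and linear bounds are false under this hypothesis, and that the submodular bound cannot hold with polynomial dependence on the size of the ground set. We then impose the structure on *every* argument of the loss and determine the minimax policy regret up to logarithmic factors. With memory $m$ and horizon $T$, it is $m^{1/(d+2)}T^{(d+1)/(d+2)}$ for convex Lipschitz losses in dimension $d$, the same as with no convexity at all. For linear losses with fixed $m$ it is $d^{(m+2)/3}T^{2/3}$ on the worst action set. For submodular losses on $k$ elements it is $(m2^k)^{1/3}T^{2/3}$. The convex exponent persists even if the loss is convex along every line outside an arbitrarily narrow cone around the diagonal.

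## 1. Introduction

In a bandit game with memory, an adversary fixes loss functions $f_t:\mathcal X^t\to[0,1]$ for $t=1,\dots,T$. On round $t$, a randomized player picks $X_t\in\mathcal X$ and sees only the number $f_t(X_1,\dots,X_t)$. The adversary is *$m$-memory-bounded* if each $f_t$ depends only on its last $m+1$ arguments, which we call the *window*. The *diagonal* of $f_t$ is $\ell_t(y)=f_t(y,\dots,y)$, and the player's *policy regret* is

$$\mathbb E\Big[\sum_{t=1}^T f_t(X_1,\dots,X_t)\Big]-\inf_{y\in\mathcal X}\sum_{t=1}^T\ell_t(y).$$

Arora et al. (2012) bound this quantity by running a standard bandit algorithm on mini-batches. For finitely many actions, their $T^{2/3}$ rate is now known to be essentially optimal. They also apply the reduction to losses that are convex, linear or submodular in the last argument (their Corollaries 2–4 and Theorem 3). Bandit algorithms have improved since then, so one might expect these bounds to improve too.

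Instead, the bounds fail. Their reduction is correct, but it needs the batched losses to belong to the base algorithm's class. Batching puts one action into many arguments at once, and structure in the last argument does not survive this.

The natural repair is to require the structure in each argument, with the others held fixed. We call such losses *separately* convex, linear or submodular. For example, the expected loss of independently sampled mixed actions is separately linear. We find the minimax policy regret of all three classes.

| Losses | Stated by Arora et al. (last argument) | Minimax rate (every argument) |
|---|---|---|
| convex, Lipschitz | $(dT)^{4/5}$ | $m^{1/(d+2)}\,T^{(d+1)/(d+2)}$ |
| linear | $(dT)^{3/4}$, or $d\,T^{2/3}$ for known $m$ | $d^{(m+2)/3}\,T^{2/3}$ |
| submodular | $(kT)^{3/4}$ | $(m2^k)^{1/3}\,T^{2/3}$ |

The table omits logarithms, and its middle column omits $m$. The rates apply when they are below $T$. The linear rate is for fixed $m$, large $d$ and the worst action set.

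The three lower bounds share one device: a known nonnegative penalty that has the required structure in each argument and costs the competitor nothing. In the convex and submodular cases, the penalty's curvature conceals a loss that lacks the structure. In the linear case, the penalty charges for exploration, while the loss conceals one of $d^{\Theta(m)}$ linear bandit problems.

### 1.1. Related Work

After Cesa-Bianchi et al. (2013), Dekel et al. (2014) proved an $\tilde\Omega(K^{1/3}T^{2/3})$ lower bound for $K$ arms with switching costs. Gan (2026) determined the logarithmic factor. We use the theorem of Dekel et al. for submodular losses and their multi-scale random walk for linear losses.

Work on convex losses with memory, such as Anava et al. (2015) and Cassel & Koren (2020), makes assumptions under which the diagonal is convex. The largest lower-bound exponent we know of in that literature is $2/3$, due to Suggala et al. (2024), whose adversary may also react to older actions. Our results show what is lost without a convex diagonal.

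It is well known that a separately convex function can have a nonconvex diagonal, and adding a multiple of $|x-y|^2$ is a standard way to build one; see Kurka & Pokorný (2017) on Tartar's trace problem. That construction gives the weaker exponent of Section 4.2. The sharp exponent needs wells whose depth is proportional to their width.

The exponent $(d+1)/(d+2)$ is that of Lipschitz bandits (Kleinberg et al., 2008), whose hidden-well argument we adapt. Koren et al. (2017) attain it with movement costs, but their player sees the diagonal loss on every round, and ours does not. Our algorithm visits a batch of points along a short tour, as Chen & Al Kontar (2024) do in stochastic problems. It also randomizes timing within an epoch, as Cesa-Bianchi et al. (2013) do.

A separately linear loss has a polynomial diagonal of degree $p=m+1$. Huang et al. (2021) prove sample complexity lower bounds of order $d^p$ for rank-one polynomial bandits. The tight bound here requires $d^{p+1}$. We obtain the extra factor from a version of soft covering (Wyner, 1975) that holds for all adaptive measurement schemes at once.

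## 2. Separate Convexity

Throughout, $m\ge1$, $T\ge 2m$, $|\cdot|$ is the Euclidean norm, and $c,C$ are positive universal constants. For a class $\mathcal F$ of loss sequences, $R_T(\mathcal F)$ is the minimax policy regret of a player who knows $\mathcal F$, $m$ and $T$. When the losses are drawn at random, it suffices to prove lower bounds for deterministic players.

We begin with the original hypothesis.

**Theorem 1.** *Let $\mathcal X=[\frac12,1]$. Every player has policy regret at least $(T-1)/2$ against some 1-memory-bounded adversary whose losses are linear and 1-Lipschitz in their last argument.*

*Proof.* Run the player against $f_1=0$ and $f_t=x_t$ for $t\ge2$. Choose $\theta\in\mathcal X$ that is not an atom of the law of any $X_t$; this excludes only countably many points. For $t\ge2$, replace $f_t$ by $x_t\mathbf 1\{x_{t-1}\ne\theta\}$. Almost surely the play is unchanged, so the player loses at least $(T-1)/2$. The constant action $\theta$ loses nothing. ∎

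This refutes Corollaries 2 and 3 and Theorem 3 of Arora et al. as stated. What their argument for known $m$ does prove is the following.

**Fact 1** (Arora et al., 2012, Section 4.2). *Suppose that all averages of the diagonals $\ell_t$ lie in a class whose $J$-round bandit regret against oblivious adversaries is at most $\sqrt{AJ}$ for $J\le T$, where $A\ge1$. Then $R_T\le5(mA)^{1/3}T^{2/3}$.*

Indeed, hold each action for $\tau>m$ rounds and report the average of the last $\tau-m$ losses. The policy regret is at most $\sqrt{AT\tau}+Tm/\tau+\tau$. Take $\tau=\lceil(m^2T/A)^{1/3}\rceil$ if $T>mA$; otherwise the claim is trivial.

The loss in Theorem 1 is discontinuous in the past, so we now rule this out. Let $\mathcal X$ be the unit ball of $\mathbb R^d$. Let $\mathrm{Lip}_m$ be the class of $m$-memory-bounded sequences with

$$|f_t(\mathbf x)-f_t(\mathbf x')|\le\max_{s\ge t-m}|x_s-x'_s|.$$

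Let $\mathrm{Cvx}_m\subset\mathrm{Lip}_m$ consist of the separately convex sequences.

**Theorem 2.** *For all $d\ge1$,*

$$c\,m^{\frac1{d+2}}T^{\frac{d+1}{d+2}}\le R_T(\mathrm{Cvx}_m)\le R_T(\mathrm{Lip}_m)\le C\,(m\ln T)^{\frac1{d+2}}T^{\frac{d+1}{d+2}}.$$

We prove the lower bound in a stronger form. For a window $\mathbf x=(x_0,\dots,x_m)$, write $D\mathbf x=(x_1-x_0,\dots,x_m-x_{m-1})$. Call a function of the window *$\alpha$-convex* if it is convex on every segment whose direction $\mathbf u$ satisfies $|D\mathbf u|\ge\alpha|\mathbf u|$. For small $\alpha$, this exempts only directions close to the diagonal.

**Lemma 1.** *Let $\alpha\in(0,1]$ and $n=T-m$. The minimax policy regret against $\alpha$-convex losses in $\mathrm{Lip}_m$ is at least $\alpha^2n^{(d+1)/(d+2)}/(6912\sqrt m)$.*

*Proof.* Set $w=\frac14n^{-1/(d+2)}$. For $\theta\in\mathcal X$ and $\boldsymbol\theta=(\theta,\dots,\theta)$, define a penalty and a well by

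$$h(\mathbf x)=\sqrt{w^2+|D\mathbf x|^2}-w,\qquad b_\theta(\mathbf x)=\Big(1-\frac{|\mathbf x-\boldsymbol\theta|^2}{w^2}\Big)_+^3 .$$

Both are twice continuously differentiable.

*The penalty conceals the well.* We claim that $h-\lambda b_\theta$ is $\alpha$-convex for $0\le\lambda\le\alpha^2w/72$. Put $r=|\mathbf x-\boldsymbol\theta|^2/w^2$. Where $r\ge1$, the Hessian of $b_\theta$ vanishes, and $h$ is convex. Where $r<1$, we have $|D\mathbf x|=|D(\mathbf x-\boldsymbol\theta)|\le2w$. Hence

$$\partial_{\mathbf u}^2h\ge\frac{w^2|D\mathbf u|^2}{(w^2+|D\mathbf x|^2)^{3/2}}\ge\frac{|D\mathbf u|^2}{12w},\qquad 
\partial_{\mathbf u}^2b_\theta\le\frac{24r(1-r)|\mathbf u|^2}{w^2}\le\frac{6|\mathbf u|^2}{w^2}.\tag{1}$$

The claim follows.

*The losses.* Let $\Theta$ be a maximal $2w$-separated subset of $\mathcal X$. By volume, $K=|\Theta|\ge(2w)^{-d}\ge2n^{d/(d+2)}$. Draw $\theta$ uniformly from $\Theta$ and draw the $\xi_t$ independently and uniformly from $[0,1]$. Let $\kappa(\xi)=\min(\xi,1-\xi)$ and $\epsilon=\alpha^2w/(36\sqrt m)$. The first $m$ losses are zero, and the others are

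$$f_t(\mathbf x)=\tfrac13\Big(\xi_t+\frac{h(\mathbf x)}{\sqrt m}-\epsilon\,\kappa(\xi_t)\,b_\theta(\mathbf x)\Big).$$

They are $\alpha$-convex because $\kappa\le\frac12$, and they lie in $[0,1]$ because $0\le h\le2\sqrt m$. In the metric $\max_s|x_s-x_s'|$, the function $h$ is $2\sqrt m$-Lipschitz and $b_\theta$ is $(6\sqrt{2m}/w)$-Lipschitz. So the sequence is in $\mathrm{Lip}_m$.

*Information.* The player knows $h$, so its observation amounts to $\xi_t-\mu\kappa(\xi_t)$ with $\mu=\epsilon b_\theta(\mathbf x)$. This variable has density $1/(1-\mu)$ on $[0,\frac{1-\mu}2]$ and $1/(1+\mu)$ on the rest of $[0,1]$. The relative entropy of the uniform law with respect to it is

$$\tfrac{1-\mu}2\ln(1-\mu)+\tfrac{1+\mu}2\ln(1+\mu)\le\mu^2 .$$

Let $U_\theta\in[0,n]$ be the sum of $b_\theta$ over the player's $n$ windows, and let $\mathbb E_0$ refer to the game with no well. At most one well is positive at any window, so $\sum_\theta U_\theta\le n$. The chain rule and Pinsker's inequality give $\mathbb E_\theta U_\theta\le\mathbb E_0U_\theta+n\sqrt{\epsilon^2\mathbb E_0U_\theta/2}$. By Jensen's inequality,

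$$\frac1K\sum_\theta\mathbb E_\theta U_\theta\le\frac nK+n\sqrt{\frac{\epsilon^2n}{2K}}\le\frac{3n}4 .$$

*Regret.* The constant action $\theta$ has $h=0$ and $b_\theta=1$. The window on round $t$ is independent of $\xi_t$, and $\mathbb E\kappa(\xi_t)=\frac14$. The expected policy regret is therefore at least $\frac\epsilon{12}(n-\mathbb E U_\theta)\ge\epsilon n/48$. ∎

The dependence on $m$ in Theorem 2 comes from slowing the game down.

**Lemma 2.** *Let $a=\lceil m/2\rceil$ and $n=\lfloor T/a\rfloor$. Then $R_T(\mathrm{Cvx}_m)\ge aR_n(\mathrm{Cvx}_1)$. The same inequality holds for separately submodular losses.*

*Proof.* Take a 1-memory-bounded sequence $g_1,\dots,g_n$ and put $t_j=(j-1)a+1$. For $t_j\le t<t_j+a$, define $f_t=g_j(x_{t_1},\dots,x_{t_j})$, and set $f_t=0$ for $t>an$. This sequence has memory at most $2a-1\le m$ and inherits the other properties of $g$. A player for $f$ yields a player for $g$, who plays $X_{t_j}$ and relays each observation $a$ times. The two policy regrets differ by exactly the factor $a$. ∎

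*Proof of Theorem 2.* When $m=1$, a 1-convex function is separately convex. The lower bound thus follows from Lemmas 1 and 2, since $\lfloor T/a\rfloor-1\ge T/(3a)$.

For the upper bound, fix an integer $N\ge2$. By volume, among any $j\ge2$ points of the ball there are two within distance $4j^{-1/d}$. This has two consequences:

- The ball has a $4N^{-1/d}$-net $V$ with fewer than $N$ points.
- Any $N$ points lie on a closed tour of length at most $16N^{1-1/d}$. For $d=1$, sort them. For $d\ge2$, remove one point of a closest pair, tour the rest, and reinsert the point beside its partner. The total length is at most $\sum_{j\le N}8j^{-1/d}$.

The player works in epochs of $\tau=2mN$ rounds and maintains exponential weights $p$ on $V$. In each epoch it draws $N$ independent points from $p$ and orders them along such a tour. Repeating each point $2m$ times gives a cyclic word of length $\tau$. The player plays this word from a uniformly random starting position.

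Call a round *late* if it is not among the first $m$ of its epoch. Call it *marked* if it is late and plays one of the last $m$ of the $2m$ copies of a point. On a marked round the window is constant, so the player observes $\ell_t(X_t)$. Given the earlier epochs, every late round satisfies

$$\Pr(X_t=v)=p(v),\qquad\Pr(X_t=v,\ t\text{ marked})=p(v)/2 .$$

Therefore

$$\hat L(v)=\frac2{p(v)}\sum_{t\text{ marked}}\mathbf 1\{X_t=v\}\,\ell_t(v)$$

is an unbiased estimate of $\sum_{t\text{ late}}\ell_t(v)$. The player updates $p(v)$ in proportion to $p(v)e^{-\eta\hat L(v)}$.

If $v$ is drawn $n_v$ times, then $\hat L(v)\le2mn_v/p(v)$ and $\mathbb En_v^2\le Np(v)+N^2p(v)^2$. Hence $\sum_vp(v)\mathbb E\hat L(v)^2\le8m^2N^2=2\tau^2$. The usual bound for exponential weights with nonnegative losses now applies. Over the late rounds of complete epochs, the regret to $V$ in the losses $\ell_t$ is at most $\eta^{-1}\ln N+\eta T\tau$. This equals $2\sqrt{T\tau\ln N}$ for the best $\eta$.

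Four other costs remain:

- On a late round, the true loss exceeds $\ell_t(X_t)$ by at most the length of the tour edge crossed by the window, if there is one. Each edge is crossed by at most $m$ windows, so the total is at most $8TN^{-1/d}$.
- Rounds that are not late cost at most $T/(2N)$.
- Restricting the competitor to $V$ costs at most $4TN^{-1/d}$.
- An incomplete final epoch costs at most $\min(\tau,T)\le\sqrt{T\tau}$.

The policy regret is thus at most $13TN^{-1/d}+C\sqrt{mNT\ln N}$. Let $u=T/(m\ln T)$. If $u\le1$, the claimed bound is trivial. Otherwise take $N=\lceil u^{d/(d+2)}\rceil$. ∎

## 3. Applying the Idea

### 3.1. Linear Losses

Let $\mathrm{Lin}_m(\mathcal X)$ be the class of $m$-memory-bounded sequences that are affine in each argument. On the polytope constructed below, constants are restrictions of linear functions, so affine and linear coincide.

**Theorem 3** (Bandit linear optimization). *For every compact convex $\mathcal X\subset\mathbb R^d$,*

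$$R_T(\mathrm{Lin}_m(\mathcal X))\le C\Big(md\tbinom{d+m+1}{m+1}\ln(dT)\Big)^{1/3}T^{2/3}.$$

*Conversely, let $q=\lfloor d/(m+1)\rfloor$. If $q\ge C$ and $q^m\le e^{q/400}$, there is a polytope $\mathcal X\subset[-1,1]^d$ with*

$$R_T(\mathrm{Lin}_m(\mathcal X))\ge c\min\Big\{T,\ \frac{(q^{m+2}/m)^{1/3}\,T^{2/3}}{\ln T}\Big\}.$$

For fixed $m$, both bounds have order $d^{(m+2)/3}T^{2/3}$ up to logarithms. So the rate $dT^{2/3}$ stated by Arora et al. for known memory is the correct worst-case rate for separately linear losses when $m=1$. It is unattainable for every $m\ge2$.

In the lower bound, $m$ arguments select one of $q^m$ linear bandit problems and the remaining argument plays it. Only one problem contains a good action. The next lemma makes it as hard to recognize that problem as to solve it. In this section, $o(1)$ refers to $q\to\infty$, uniformly in the other parameters. We write $\gamma=\mathcal N(0,I_q)$ and $\bar g=g/|g|$.

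**Lemma 3.** *For large $q$, there is a set $G$ of $\lceil e^{q/40}\rceil$ nonzero vectors in $\mathbb R^q$, with uniform distribution $\nu$, that has the following properties.*

*(a) The unit vectors $\bar g$, $g\in G$, have pairwise distances at least 1.*

*(b) $\nu(0.9\sqrt q<|g|<1.1\sqrt q)=1-o(1)$.*

*(c) Consider any observations $Z_t=\langle\theta,u_t\rangle+\zeta_t$, $t\le n$, where the $\zeta_t$ are independent standard normals and $u_t$ is a function of $Z_1,\dots,Z_{t-1}$. Let $Q_0$ be the law of $Z$ when $\theta\sim\gamma$. Let $Q_1$ be its law when $\theta=(g+g')/\sqrt2$ with independent $g\sim\nu$ and $g'\sim\gamma$. Then*

$$\mathrm{TV}(Q_0,Q_1)\le\frac{100}q\Big(2+\mathbb E_0\sum_t|u_t|^2\Big)+e^{-q/200}.$$

*Proof.* Draw the elements of $G$ independently from $\gamma$. Two random unit vectors have inner product above $\frac12$ with probability at most $e^{-q/8}$, so (a) holds with probability $1-o(1)$.

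For a class of sets of VC dimension $v$ and $M$ samples, the expected largest difference between empirical and true probabilities is at most $C\sqrt{v/M}$ (Vershynin, 2018, Theorem 8.3.23). The sets $\{\phi>0\}$, with $\phi$ a polynomial of degree at most two, have VC dimension at most $\binom{q+2}2$. We can therefore fix $G$ that satisfies (a) and

$$|\nu(\phi>0)-\gamma(\phi>0)|\le\delta:=e^{-q/100}\quad\text{for all such }\phi.\tag{2}$$

Applying (2) to balls gives (b).

For (c), realize $Q_0$ as $\theta=(g+g')/\sqrt2$ with $g\sim\gamma$. Let $L(g;Z)$ be the density of $Z$ given $g$, divided by its density under $Q_0$. Then $\int L\,d\gamma=1$ and $\int L\,d\nu=dQ_1/dQ_0$.

Once $Z$ is fixed, so are all the $u_t$. The density of $Z$ given $\theta$ is then proportional to $\exp(-\frac12\sum_t(Z_t-\langle\theta,u_t\rangle)^2)$. Integrating out the Gaussian $g'$ shows that $\ln L(\cdot\,;Z)$ is a polynomial of degree at most two. Thus (2) applies to every level set of $L$, however the measurements were chosen.

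Let $H=e^{q/200}$. Integrating over the levels in $(0,H)$ gives

$$\int L\,d\nu\ge\int\min(L,H)\,d\gamma-H\delta\ge1-\int L\,\mathbf 1\{L>H\}\,d\gamma-H\delta .$$

Consequently,

$$\mathrm{TV}(Q_0,Q_1)=\mathbb E_0\Big(1-\int L\,d\nu\Big)_+\le\Pr\nolimits_0\big(L(g;Z)>H\big)+e^{-q/200},$$

where the probability is under the joint law of $g\sim\gamma$ and $Z$.

Under that law, the mean of $\ln L$ is the mutual information $I(g;Z)\le I(\theta;Z)$. Its negative part has mean at most 1, since $x\ln(1/x)\le1$. By Markov's inequality, the probability above is at most $(I(\theta;Z)+1)/\ln H$.

Finally, the posterior of $\theta$ before observation $t$ is Gaussian with covariance $\Sigma_t\preceq I$. The chain rule gives

$$I(\theta;Z)=\tfrac12\sum_t\mathbb E_0\ln(1+u_t^\top\Sigma_tu_t)\le\tfrac12\mathbb E_0\sum_t|u_t|^2.\qquad∎$$

*Proof of Theorem 3.* For the upper bound, work in the affine hull of $\mathcal X$. By John's theorem, we may assume that $\mathcal X$ contains the unit ball and lies in the ball of radius $d$. Each loss is then $\frac12$-Lipschitz in each argument. Restricting to a $1/(mT)$-net, of size $N\le(3dmT)^d$, costs at most 1.

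The diagonals are linear functions of $r=\binom{d+m+1}{m+1}$ monomials. Bounded linear losses on $N$ points of $\mathbb R^r$ admit $J$-round bandit regret $C\sqrt{rJ\ln N}$ (Bubeck et al., 2012). Fact 1 gives the upper bound. We turn to the lower bound.

*The action set.* Let $\Delta$ be the probability simplex in $\mathbb R^q$, and let

$$\mathcal X=\Delta^m\times\mathrm{conv}\{\bar g:g\in G\},$$

padded with zero coordinates. Write $x=(x^0,\dots,x^m)$, $K=q^m$ and $n=T-m$. Number the rounds $1-m,\dots,n$, with zero loss up to round 0. For $t\ge1$, define

$$p_t=x_t^0\otimes x_{t-1}^1\otimes\dots\otimes x_{t-m+1}^{m-1},\qquad\Phi_t=p_t\otimes x^m_{t-m},$$

$$P_t=\frac1{2(m+1)}\sum_{i=0}^m\big(1-\langle x_t^i,x_{t-1}^i\rangle\big).$$

Then $p_t$ is a probability vector on $[K]$, $|\Phi_t|\le1$, and the penalty $P_t$ lies in $[0,1]$. Both $\Phi_t$ and $P_t$ are affine in each action. Set $\Phi_0=0$.

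Each factor of $\mathcal X$ is the convex hull of 1-separated unit vectors. Such vectors satisfy $|x-x'|\le|x-x'|^2=2(1-\langle x,x'\rangle)$. By Jensen's inequality, $|x-x'|\le2(1-\langle x,x'\rangle)$ on the whole hull. For $t>m$, we also have $|\Phi_t-\Phi_{t-1}|\le\sum_i|x^i_{t-i}-x^i_{t-i-1}|$. Hence

$$\sum_{t=1}^n|\Phi_t-\Phi_{t-1}|\le2m+4(m+1)\sum_{t\ge1:\ x_t\ne x_{t-1}}P_t.\tag{3}$$

*The losses.* Let $\rho(t)$ be $t$ minus the largest power of two dividing $t$, and let $\Lambda=\lfloor\log_2n\rfloor+1$. Define $W_0=0$ and $W_t=W_{\rho(t)}+\sigma\zeta_t$, with independent standard normals $\zeta_t$ and $\sigma=1/(16\Lambda)$. By Lemma 2 of Dekel et al. (2014), each $W_t$ is a sum of at most $\Lambda$ increments, and each round lies in at most $\Lambda$ of the intervals $(\rho(t),t]$.

For $\theta=(\theta_1,\dots,\theta_K)\in(\mathbb R^q)^K$, set

$$f_t=\frac38+W_t+\frac{P_t}4-\frac\epsilon{\sqrt q}\langle\theta,\Phi_t\rangle,\qquad\epsilon=\min\Big\{\frac1{16},\ \frac1{1000\Lambda}\Big(\frac{Kq^2}{mn}\Big)^{1/3}\Big\}.$$

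For large $q$, we have $\epsilon n\ge\frac1{16}$, since $K\ge m$ and $n^{2/3}\ge\Lambda/2$.

Under $\mathbb P_0$, the $\theta_i$ are independent with law $\gamma$. Under $\mathbb P_j$, block $j$ is instead $(g+g')/\sqrt2$ with $g\sim\nu$ and $g'\sim\gamma$. Under $\mathbb P_j$, let $\mathcal E$ be the event that

1. $|W_t|\le\frac14$ for all $t$;
2. $|\theta_i|\le2\sqrt q$ for all $i$;
3. $\langle\theta_i,\bar a\rangle\le\sqrt q/4$ for all $i\ne j$ and $a\in G$;
4. $\langle\theta_j,\bar g\rangle\ge\sqrt q/2$.

Condition 1 fails with probability at most $2ne^{-8\Lambda}<0.01$. For $i\ne j$, conditions 2 and 3 fail with total probability at most $Ke^{-q/2}+K|G|e^{-q/32}=o(1)$. The conditions on $\theta_j$ hold with probability $1-o(1)$ by Lemma 3(b). So $\mathbb P_j(\mathcal E)\ge\frac34$ for large $q$.

On $\mathcal E$, every $f_t$ takes values in $[0,1]$. The adversary draws $j$ uniformly and samples from $\mathbb P_j$. It uses the losses $f_t$ if $\mathcal E$ holds, and zero losses otherwise.

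*Freezing the player.* Fix a deterministic player and extend it to all real feedback by clipping. Its *frozen* version copies it until the cumulative penalty first exceeds $8\epsilon n$, and repeats the last action from then on. Run the frozen version against the losses $f_t$, whether or not $\mathcal E$ holds. Let $N_j=\sum_tp_{t,j}$ in that run.

On $\mathcal E$, the vertex encoding $(j,\bar g)$ has no penalty and earns $\frac\epsilon{\sqrt q}\langle\theta,\Phi_t\rangle\ge\epsilon/2$ on every round. Any window earns at most $\epsilon/4+2\epsilon p_{t,j}$. The original player's regret is therefore at least

$$\tfrac14\sum_tP_t+\tfrac14\epsilon n-2\epsilon\sum_tp_{t,j},$$

with the sums taken along its own play. If its total penalty exceeds $8\epsilon n$, this is at least $\epsilon n/4$. Otherwise its play coincides with the frozen play. In both cases,

$$\text{regret}\ge\epsilon n/4-2\epsilon N_j\quad\text{on }\mathcal E.\tag{4}$$

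*The frozen player cannot find $j$.* It knows $P_t$, so it effectively observes $Y_t=W_t-\frac\epsilon{\sqrt q}\langle\theta,\Phi_t\rangle$. With $Y_0=0$, this is equivalent to observing

$$\frac{Y_t-Y_{\rho(t)}}\sigma=\langle\theta,u_t\rangle+\zeta_t,\qquad u_t=-\frac\epsilon{\sigma\sqrt q}\big(\Phi_t-\Phi_{\rho(t)}\big).$$

By (3), its path $(\Phi_t)$ has length at most $2m+8m(8\epsilon n+1)\le224m\epsilon n$. Each step of the path lies in at most $\Lambda$ intervals $(\rho(t),t]$, and $|\Phi_t-\Phi_{\rho(t)}|\le2$. Thus, on every run,

$$\sum_t|u_t|^2\le\frac{256\Lambda^2\epsilon^2}q\cdot2\Lambda\cdot224m\epsilon n\le1.2\cdot10^{-4}Kq .$$

Write $u_t=(u_{t,1},\dots,u_{t,K})$. Condition on the blocks $\theta_i$ with $i\ne j$ and subtract their contribution from the observations. Lemma 3(c) then applies to $\theta_j$, with measurements $u_{t,j}$. Average over the other blocks, and then over $j$. The total variation distance between the laws of the observations under $\mathbb P_0$ and $\mathbb P_j$ is, on average, at most $0.012+o(1)$.

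Each $N_j\in[0,n]$ is a function of the observations, and $\sum_jN_j=n$. For large $q$ it follows that

$$\frac1K\sum_j\mathbb E_jN_j\le n\Big(\frac1K+0.012+o(1)\Big)\le\frac n{32}.$$

By (4), the expected policy regret is at least $\frac34\cdot\frac{\epsilon n}4-\frac{\epsilon n}{16}=\frac{\epsilon n}8$. Since $n\ge T/2$, this proves the theorem. ∎

### 3.2. Submodular Losses

Let $\mathcal X$ be the power set of $[k]$, and let $\mathrm{Sub}_m$ be the class of $m$-memory-bounded sequences that are submodular in each argument. Here the penalty can conceal an arbitrary function.

**Theorem 4** (Bandit submodular minimization). *If $k\ge C$ and $T\ge m2^k$, then*

$$\frac{c\,(m2^k)^{1/3}T^{2/3}}{k^2\ln T}\le R_T(\mathrm{Sub}_m)\le C\,(mk2^k)^{1/3}T^{2/3}.$$

*Proof.* The upper bound is Fact 1 applied to EXP3 (Auer et al., 2002) on $2^k$ arms, whose regret is at most $C\sqrt{k2^kJ}$.

For the lower bound, we use Theorem 2 of Dekel et al. (2014). With $K$ arms, $n\ge\max(K,6)$ rounds and unit switching costs, every player has regret at least $K^{1/3}n^{2/3}/(100\log_2n)$ on some oblivious loss sequence in $[0,1]$.

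Let $g_t:\mathcal X\to[0,1]$ be arbitrary, and define

$$P(S,S')=(k+1)\,|S\triangle S'|-(|S|-|S'|)^2 .$$

Since $(|S|-|S'|)^2\le k|S\triangle S'|$, we have $\mathbf 1\{S\ne S'\}\le P\le k^2+k$. Also $P(S,S)=0$. Set $f_1=0$ and, for $t\ge2$,

$$f_t=\frac{g_t(S_t)+P(S_{t-1},S_t)}{k^2+k+1}.$$

A set function $F$ is submodular if and only if $F(S+i+j)-F(S+i)-F(S+j)+F(S)\le0$ for all distinct $i,j\notin S$. This second difference equals $-2$ for $P$ in either argument, and it is at most 2 for $g_t$. So the sequence is in $\mathrm{Sub}_1$.

A player who observes $g_t(S_t)$ can compute $f_t$. Hence policy regret $R$ on $f$ yields regret at most $(k^2+k+1)R+2$ on $g$ with switching costs. For large $k$ and $n\ge2^k$, this gives $R_n(\mathrm{Sub}_1)\ge c\,2^{k/3}n^{2/3}/(k^2\ln n)$. Lemma 2 completes the proof. ∎

Because $k\le\log_2T$, the two bounds match up to logarithms of $T$. At $m=1$ and $T=2^k$, the policy regret is at least $cT/k^3$. So Corollary 4 of Arora et al. cannot hold with a remainder that is polynomial in $k$, and no algorithm achieves $\mathrm{poly}(k)\,T^{1-\beta}$ for any fixed $\beta>0$.

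## 4. Extensions

### 4.1. Stronger Convexity Assumptions

One might hope that some condition between separate and joint convexity gives an intermediate exponent. Let $\mathcal D\subset(\mathbb R^d)^{m+1}$ be a closed set of directions. Assume it is invariant under scalar multiplication and under applying one orthogonal map to all $m+1$ blocks. Let $\mathcal F_{\mathcal D}\subset\mathrm{Lip}_m$ consist of the sequences whose losses, for $t>m$, are convex along every direction in $\mathcal D$.

**Theorem 5.** *Fix $d$, $m$ and $\mathcal D$. If $\mathcal D$ contains a nonzero vector $(v,\dots,v)$, then $R_T(\mathcal F_{\mathcal D})=\tilde O(T^{2/3})$. Otherwise $R_T(\mathcal F_{\mathcal D})=\tilde\Theta(T^{(d+1)/(d+2)})$.*

*Proof.* In the first case, invariance puts every diagonal direction in $\mathcal D$, so $\ell_t$ is convex for $t>m$. These are the only diagonals that the mini-batching player uses. Convex losses in $[0,1]$ on the ball admit $J$-round bandit regret $O(d^{2.5}\sqrt J\ln J)$ (Lattimore, 2020), and Fact 1 applies.

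In the second case, $|D\mathbf u|>0$ on the compact set of unit vectors in $\mathcal D$. So for some $\alpha\in(0,1]$, every $\alpha$-convex sequence in $\mathrm{Lip}_m$ belongs to $\mathcal F_{\mathcal D}$. Lemma 1 and Theorem 2 give the two bounds. ∎

For example, let $\mathcal D$ consist of the directions with at least one zero block. Then losses that are jointly convex in *every $m$ of their $m+1$ arguments* have the same exponent as arbitrary Lipschitz losses.

### 4.2. Smooth Losses

Bounded second derivatives do not restore a dimension-free exponent. In the proof of Lemma 1 with $m=1$, take

$$h=\tfrac12|x_1-x_0|^2,\qquad w=\tfrac14n^{-1/(d+4)},\qquad\epsilon=w^2/3 .$$

By the second inequality in (1), the losses remain separately convex. They lie in $[0,1]$, and their gradients and Hessians are bounded by a universal constant. We now have $K\ge2n^{d/(d+4)}$ and $\epsilon^2n\le K/32$, so the rest of the proof is unchanged. The policy regret is at least $cT^{(d+2)/(d+4)}$, which grows faster than $T^{4/5}$ once $d\ge7$.

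### 4.3. Full Information

Suppose that after round $t$ the player sees the whole function $f_t(X_1,\dots,X_{t-1},\cdot)$. Following Cesa-Bianchi et al. (2013), delay every loss by one round. The delayed losses are constant in the current action, so the extra feedback reveals nothing. Each of our lower bounds for memory $m$ and horizon $T$ therefore holds under this feedback for memory $m+1$ and horizon $T+1$. On these instances, every player has standard regret zero.

## 5. Discussion

Standard regret varies one argument of the loss at a time, so structure in the last argument is enough to control it. Policy regret moves all the arguments together, and we have shown that the structure has to be assumed in that direction. Without it, the convex rate is that of Lipschitz losses and the submodular rate is that of $2^k$ unrelated arms. For fixed $m$, the worst-case linear rate is the one obtained by treating the diagonal as an arbitrary polynomial of degree $m+1$.

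Some gaps remain. Theorem 2 leaves a factor of $(\ln T)^{1/(d+2)}$, and Theorem 3 is tight only for fixed $m$. We also do not know the sharp dependence on $\alpha$ in Lemma 1. It would describe how the exponent falls from $(d+1)/(d+2)$ to $2/3$ as the exempt cone shrinks with $T$.
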